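# Emergent Opinion Leaders: How Sliding-Window Attention Coarsens Token Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention is known to preserve token groups that are built into the mask and the initial state. We determine the groups that a connected sparse mask creates on its own. We study sliding-window attention on the sphere $\mathbb S^{d-1}$, started from $n$ independent uniform tokens, at any fixed inverse temperature. If $d$ is at least a fixed power of $\log n$, then with high probability the nonlinear flow is close to an explicit deterministic linear filter of its input, for all tokens and all depths simultaneously. This gives the number of **opinion leaders** up to constant factors. For a periodic sequence with window size $w$, there are $n$ leaders until depth about $\frac12\log w$, and of order $1+n/(w\sqrt t)$ leaders at later depths $t$. Collapse occurs at a depth of order $\log w+(n/w)^2$. The results extend to image and video grids and, away from the ends of the sequence, to causal masks.

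## 1 Introduction

Long-context Transformers often restrict each token to a window of nearby positions (Beltagy et al., 2020). Such a mask still connects the whole sequence, and it singles out no token groups. *How many groups does it produce from unstructured inputs, and for how many layers do they last?*

Liu and Song (2026) study sparse attention through tokens moving on a sphere, and call the direction of an aligned group its *opinion leader*. Their implicit model has $K$ leaders when the mask has $K$ connected components whose tokens start in $K$ separated caps. The groups are therefore an input to that theorem. Communication between groups and causal masking are left open.

Limits as $t\to\infty$ cannot answer the question. For a connected symmetric mask and $d\ge3$, almost every initial state reaches a single consensus (Markdahl et al., 2018; Criscitiello et al., 2024). Multiple leaders are then a finite-depth phenomenon, and counting them requires control of the whole trajectory.

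**Our contributions.** We place $n=N^D$ tokens on the periodic grid $\Gamma=(\mathbb Z/N\mathbb Z)^D$, where $D=1$ models text. The window is $B=I^D$, where $I$ is a set of $w$ consecutive integers containing $0$ and $2\le w\le N$. It has $m=w^D$ elements. Tokens evolve by

$$
\dot x_i=\mathbf P^\perp_{x_i}\Big(\frac1{Z_i}\sum_{r\in B}e^{\beta\langle x_i,x_{i-r}\rangle}x_{i-r}\Big),\qquad x_i\in\mathbb S^{d-1}. \tag{1}
$$

Here $\beta\ge0$, $\mathbf P_x^\perp y=y-\langle x,y\rangle x$, and time represents depth. We allow both degree normalization, $Z_i=m$, as in Liu and Song, and softmax normalization, $Z_i=\sum_{r\in B}e^{\beta\langle x_i,x_{i-r}\rangle}$. The choice $I=\{0,\dots,w-1\}$ gives the one-sided window used in decoders.

1. **The full trajectory in polylogarithmic dimension.** From random tokens, the flow (1) follows a deterministic convolution, with an error bound that is uniform in depth (Theorem 2.2). The dimension may be far smaller than both the sequence length and the window size.

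2. **A coarsening law for opinion leaders.** We locate the onset of clustering up to an additive constant. We prove matching upper and lower bounds on the number of leaders and the collapse depth, and identify the limiting correlation profile (Theorem 2.3).

3. **Causal masks.** The same description holds without periodicity, outside a boundary region whose width grows at most linearly in depth (Corollary 2.4).

## 2 Sliding-Window Opinion Leader Dynamics

### 2.1 Attention as a Deterministic Filter

Let $B^\circ=B\setminus\{0\}$, and write the disagreement between two tokens as $z_{ir}=1-\langle x_i,x_{i-r}\rangle$. The weight of $x_{i-r}$ in (1) is $W_r(z_i)$, where

$$
W_r(z)=\frac{e^{\beta(1-z_r)}}{m}\qquad\text{or}\qquad W_r(z)=\frac{e^{-\beta z_r}}{1+\sum_{r'\in B^\circ}e^{-\beta z_{r'}}},\qquad r\in B^\circ .
$$

Convolution on $\Gamma$ is $(p*x)_i=\sum_rp(r)x_{i-r}$. For a nonnegative measure $\nu$ on $B^\circ$ with total mass $|\nu|$, define

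$$
p_\nu=e^{-|\nu|}\sum_{j\ge0}\frac{\nu^{*j}}{j!},\qquad Y_\nu=\frac{p_\nu}{\|p_\nu\|_2},\qquad g_r(\nu)=\sum_{j\in\Gamma}Y_\nu(j)Y_\nu(j-r)\in[0,1].
$$

Thus $Y_\nu$ is a heat kernel of the mask, normalized in $\ell^2$. Let $\nu^\star$ solve

$$
\dot\nu^\star_r=W_r\big(1-g(\nu^\star)\big),\qquad\nu^\star(0)=0, \tag{2}
$$

and abbreviate $Y_t=Y_{\nu^\star(t)}$ and $g_r(t)=g_r(\nu^\star(t))$. These objects depend on neither $d$ nor the input.

**Assumption 2.1 (Unstructured initial states).** The tokens $x_i(0)$ are independent and uniform on $\mathbb S^{d-1}$, with $d\ge2$, and

$$
d\ge C_0L^{D+15},\qquad L=\log(nd).
$$

**Theorem 2.2 (Uniform approximation at every depth).** *There are constants $C_0,C$, depending only on $\beta$ and $D$, such that the following holds under Assumption 2.1. With probability at least $1-(nd)^{-10}$, for all $t\ge0$ and all $i,j\in\Gamma$,*

$$
\big|x_i(t)-(Y_t*x(0))_i\big|+\big|\langle x_i(t),x_j(t)\rangle-g_{i-j}(t)\big|\le\delta:=C\sqrt{\frac{L^{D+11}}{d}} . \tag{3}
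$$

Theorem 2.2 identifies the direction that each token follows: a weighted sum of the initial tokens, with weights known in advance. No cap or hemisphere condition is imposed. The dimension requirement is optimal up to the exponent, because (3) at $t=0$ gives $n$ nearly orthogonal vectors, which forces $d\ge c\log n$. The proof is in Appendix D.4.

### 2.2 The Number of Opinion Leaders

Fix $\alpha\in(0,\pi/4)$. Let $\mathcal N_\alpha(t)$ be the least number of caps $S^+_\alpha(u)=\{x:\langle x,u\rangle\ge\cos\alpha\}$ that cover all tokens at depth $t$. This is the number of leaders needed to represent every token within angle $\alpha$. Set

$$
t_*=\tfrac12\log\min\big\{n,\;m(\log m)^{D/2}\big\}.
$$

**Theorem 2.3 (Coarsening law).** *Let Assumption 2.1 hold with $C_0$ large in terms of $\alpha,\beta,D$. On the event (3), the following hold with constants depending only on $\alpha,\beta,D$.*

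*(a) Onset. For $0\le t\le t_*-C$, we have $\mathcal N_\alpha(t)=n$.*

*(b) Coarsening. For $t\ge t_*+C$,*

$$
c\Big(1+\frac n{m\,t^{D/2}}\Big)\le\mathcal N_\alpha(t)\le C\Big(1+\frac n{m\,t^{D/2}}\Big).
$$

*(c) Collapse. The depth $T_\alpha=\inf\{t:\mathcal N_\alpha(t)=1\}$ satisfies*

$$
c\big(\log m+(N/w)^2\big)\le T_\alpha\le C\big(\log m+(N/w)^2\big).
$$

*(d) Profile. Let $\Sigma=m^{-1}\sum_{r\in B}rr^\top$. Let $\omega=e^\beta$ for degree normalization and $\omega=1$ for softmax, and put*

$$
\Theta_t(r)=\sum_{y\in r+N\mathbb Z^D}\exp\Big(-\frac{y^\top\Sigma^{-1}y}{4\omega t}\Big).
$$

*Then $\sup_r|g_r(t)-\Theta_t(r)/\Theta_t(0)|\to0$ as $t/\log m\to\infty$, uniformly in $N$ and the window.*

The first groups form within a bounded interval of depths around $t_*$. Their width then grows like $w\sqrt t$. For a sequence and $\log w\ll t\ll(n/w)^2$, part (d) gives

$$
\langle x_i(t),x_j(t)\rangle=\exp\Big(-\frac{|i-j|^2}{4\omega\Sigma t}\Big)+o(1)+O(\delta),
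$$

where $|i-j|$ is the periodic distance. Distant groups are nearly orthogonal, while adjacent groups blend into each other without a gap. For large $w$, we have $\Sigma\sim w^2/12$ for a centered window and $\Sigma\sim w^2/3$ for a one-sided window. A one-sided window therefore produces groups twice as wide. The proof is in Appendix D.5.

### 2.3 Causal Masks and Sequence Boundaries

**Corollary 2.4 (Nonperiodic masks).** *Let $\Lambda=\{1,\dots,N\}^D$. Consider any evolution of unit vectors indexed by a set containing $\Lambda$. Suppose that the tokens in $\Lambda$ satisfy Assumption 2.1, and that (1) holds without wraparound at each $i$ with $i-B\subseteq\Lambda$. Then, with probability at least $1-(nd)^{-10}$, estimate (3) holds with a larger constant for all $t\ge0$ and all $i,j$ at distance at least $Cw(t+L)$ from $\mathbb Z^D\setminus\Lambda$.*

This covers causal sliding-window attention on $\{1,\dots,n\}$, with windows truncated at the first token. For $t_*+C\le t\le cn/w-L$, the middle half of that sequence has of order $n/(w\sqrt t)$ leaders. The corollary also applies to any segment of an arbitrarily long context, and then only the length of the segment enters the condition on $d$. The proof is in Appendix D.6.

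## 3 Conclusions

A connected local mask produces opinion leaders without fixed representatives or pre-existing groups. In polylogarithmic dimension, the leaders are normalized heat-kernel averages of the input. Their number decays polynomially in depth, at a rate fixed by the window size and the dimension of the position grid.

## AI Use Statement

This paper, including its proofs, was written by an AI system. No numerical experiments were run.

## Appendix A. Discussion and Future Work

As in Liu and Song's model, the query, key and value maps are identities and there is no feed-forward layer. Assumption 2.1 is an asymptotic condition. Its exponent has not been optimized, and it does not certify models of current size.

The collapse depth in Theorem 2.3(c) concerns periodic positions. Under a true causal mask the first token never moves, and we expect it to absorb the others at a speed of order $w$. Corollary 2.4 bounds the speed of this process from above but does not describe it. Fixed $d$, growing $\beta$, and masks that combine windows with global tokens are also outside our results.

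## Appendix B. Related Work

**Attention dynamics.** The closest rigorous result is in Section 6 of Geshkovski et al. (2025). They reduce dense attention from orthonormal tokens to a scalar equation, and show that random tokens follow it when $d\ge d^*(n,\beta)\ge n$. Equation (2) is the analogue of their equation for a window. Chen et al. (2025) prove mean-field consensus rates, and Bruno et al. (2025) study metastable clusters in the mean-field regime. These works concern dense attention. Karagodin et al. (2024) treat the full causal mask.

**Sparse masks.** Wu et al. (2024) prove bounds on rank collapse that depend on the mask graph. Dawes et al. (2026) study the recency bias that sliding windows create in the residual stream. Liu and Song (2026) obtain spectral-gap rates from initial caps of radius below $\pi/4$. Our results concern the formation of groups from spread-out tokens and give two-sided counts.

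**Phase ordering.** For $\beta=0$ and a symmetric window, (1) is a zero-temperature $O(d)$ spin dynamics. Its formal $d=\infty$ solution is classical: one replaces the normalizing multiplier by its mean and finds a Gaussian profile of width $\sqrt t$ (Bray, 1994). We borrow that closure. What we add is its justification at all times, in polylogarithmic dimension and with state-dependent weights. Combining sensitivity estimates with a Poincaré inequality is familiar from stochastic homogenization (Gloria and Otto, 2011).

## Appendix C. Extended Notation and Definitions

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\beta$ and $D$ unless stated otherwise. They never depend on $C_0$, which is chosen last. For vector fields on $\Gamma$, the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of the pointwise Euclidean length. The norm $\|\cdot\|_{L^2}$ refers to the random initial state.

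| Notation | Definition |
|---|---|
| $M$ | $nd$, so that $L=\log M$ |
| $H$ | $L^{1+D/4}$ |
| $\nabla_rx_i$ | $x_{i-r}-x_i$ |
| $U(t)$ | $\min\{n,\ m(1+t)^{D/2}\}$ |
| $a(t)$ | $\sqrt{L/(1+t)}$ |
| $\zeta(t)$ | $1/(L(1+t))$, so that $\int_0^{M^4}\zeta\le5$ |
| $z_r^\star(t)$ | $1-g_r(t)$ |
| $A(t)$ | $1/\Vert p_{\nu^\star(t)}\Vert_2$ |

Writing $W_{ir}=W_r(z_i)$, equation (1) becomes

$$
\dot x_i=\sum_{r\in B^\circ}W_{ir}\,(\nabla_rx_i+z_{ir}x_i),\qquad z_{ir}=\tfrac12|\nabla_rx_i|^2. \tag{4}
$$

On $[0,2]^{B^\circ}$, both normalizations satisfy

$$
\frac{c_1}m\le W_r\le\frac{C_1}m,\qquad\big|dW_r[z']\big|\lesssim\frac1m\Big(|z'_r|+\frac1m\sum_{r'}|z'_{r'}|\Big). \tag{5}
$$

We say that $\nu$ has *duration* $\tau$ if $c_1\tau/m\le\nu_r\le C_1\tau/m$ on $B^\circ$.

Frequencies $k$ range over $(2\pi/N)\mathbb Z^D\cap(-\pi,\pi]^D$. Put $h_r(k)=1-\cos(k\cdot r)$ and $\psi_\nu=\sum_r\nu_rh_r$. Then $\hat p_\nu=e^{\hat\nu-|\nu|}$ and $|\hat p_\nu|=e^{-\psi_\nu}$. Let $\pi_\nu$ be the probability measure on frequencies proportional to $e^{-2\psi_\nu}$. Parseval's identity gives

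$$
g_r(\nu)=\pi_\nu[e^{\mathrm ik\cdot r}]=1-\pi_\nu[h_r]. \tag{6}
$$

We use two standard inequalities on $(\mathbb S^{d-1})^n$, with its product Riemannian metric and uniform measure (see Ledoux, 2001). Every Lipschitz function $F$ satisfies

$$
\operatorname{Var}F\le\frac{\mathbb E|\operatorname{grad}F|^2}{d-1}. \tag{7}
$$

If $F$ is $1$-Lipschitz and $u\ge0$, then $\mathbb P(F-\mathbb EF\ge u)\le e^{-(d-2)u^2/2}$. Applying this to $\pm\operatorname{dist}(\cdot,\mathcal A)$ shows that, for $d\ge6$,

$$
\mathbb P(\mathcal A)\ge\tfrac14\quad\Longrightarrow\quad\mathbb P\big(\operatorname{dist}(\cdot,\mathcal A)>\rho\big)\le M^{-100},\qquad\rho:=20\sqrt{L/d}. \tag{8}
$$

## Appendix D. Supplementary Proofs

The proof of Theorem 2.2 is a continuity argument in depth. While local disagreements stay near their deterministic values, each token is a Lipschitz function of the whole input with a polylogarithmic constant. The disagreements therefore concentrate, and the flow solves a linear equation with a small random forcing. Pointwise bounds on this forcing would lose a power of $n$. We avoid that loss by applying (7) to its spatial averages.

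### D.1 Heat Kernel Estimates

**Lemma D.1 (Bounds uniform in the window).** *Let $\nu$ have duration $\tau$, and write $p=p_\nu=e^{-|\nu|}\mathbf 1_0+q$. For $j=1,2$ and $r\in\mathbb Z^D$,*

$$
\|q\|_2^2\lesssim U(\tau)^{-1}\lesssim\|p\|_2^2, \tag{9}
$$

$$
\frac1n\sum_k|\hat p|^2h_r^j\lesssim e^{-2|\nu|}+\frac1{U(\tau)}\Big[e^{-c\tau}+\Big(\frac{|r|^2}{w^2(1+\tau)}\Big)^j\Big]. \tag{10}
$$

*For $r\in B-B$,*

$$
\|\nabla_rp\|_1\lesssim(1+\tau)^{-1/2}. \tag{11}
$$

*For each $\theta\in(0,\frac12]$ there is $C_\theta$ such that, if $t\ge C_\theta\log m$, $\theta t\le\tau\le t$ and $r\in B-B$, then*

$$
\|p\|_2+\sqrt{1+t}\,\|\nabla_rp\|_2\le C_\theta\,U(t)^{-1/2}. \tag{12}
$$

*Proof.* Let $u$ be the uniform law on $B$. The formula $|\hat u(k)|=\prod_l\big|\frac{\sin(wk_l/2)}{w\sin(k_l/2)}\big|$ gives $1-|\hat u(k)|\gtrsim\min\{1,w^2|k|^2\}$. Hence

$$
\psi_\nu(k)\asymp\tau\min\{1,w^2|k|^2\},\qquad|\nu|\asymp\tau.
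$$

On $w|k|\le1$, both $|\hat p|^2$ and $|\hat q|^2$ are $\lesssim e^{-c(1+\tau)w^2|k|^2}$. For $j=0,1,2$, summing over the lattice gives

$$
\frac1n\sum_k\big((1+\tau)w^2|k|^2\big)^je^{-c(1+\tau)w^2|k|^2}\lesssim\frac1n\Big(1+\frac N{w\sqrt{1+\tau}}\Big)^D\lesssim\frac1{U(\tau)}.
$$

On $w|k|>1$, use $|e^y-1|\le|y|\max\{1,e^{\operatorname{Re}y}\}$ to get $|\hat q|\le|\hat\nu|e^{-c\tau}$. Parseval's identity then yields

$$
\frac1n\sum_{w|k|>1}|\hat q|^2\lesssim\frac{\tau^2e^{-2c\tau}}m\lesssim\frac{e^{-c\tau}}{U(\tau)}. \tag{13}
$$

Since $h_r\le\min\{2,|k|^2|r|^2\}$, this proves (10) and the first half of (9). For the second half, $|\hat p|\gtrsim1$ whenever $|k|_\infty\le1/(w\sqrt{1+\tau})$, and there are $\gtrsim n/U(\tau)$ such frequencies.

For (11), the law of a Poisson$(c_1\tau)$ number of independent $u$-steps is a convolution factor of $p$. On $\mathbb Z$, the $j$-fold convolution of the uniform law on $I$ is log-concave, hence unimodal. Its maximum is $\lesssim1/(w\sqrt j)$ for $j\ge1$. This is clear for $j=1$, and for $j\ge2$ it follows by Fourier inversion with the same split of frequencies. The $\ell^1$ distance of a unimodal law from its unit shift is twice its maximum. Telescoping, and projecting to $\Gamma$, gives $\|\nabla_ru^{*j}\|_1\lesssim(1+j)^{-1/2}$ for all $j\ge0$. Averaging over the Poisson number proves (11).

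Under the hypotheses of (12), $U(\tau)\ge\theta^{D/2}U(t)$ and $e^{-2|\nu|}\le e^{-c\theta t}\le C_\theta/((1+t)U(t))$. Thus (12) follows from (9) and (10), after enlarging $C_\theta$. ∎

### D.2 The Deterministic Filter

**Lemma D.2 (Onset and decay).** *We have*

$$
A(t)=\exp\int_0^t\sum_r\dot\nu_r^\star z_r^\star\,ds,\qquad\sum_{r\in\Gamma}g_r(t)=A(t)^2\lesssim U(t). \tag{14}
$$

*In particular, $A$ is nondecreasing. There is $t_0=t_*+O(1)$, with $t_0\asymp\log m$, such that*

$$
g_r(t)\lesssim e^{-c(t_0-t)}\qquad(t\le t_0,\ r\in\Gamma\setminus\{0\}), \tag{15}
$$

$$
\pi_{\nu^\star(t)}[h_r^j]\lesssim e^{-c(t-t_0)}+\Big(\frac{|r|^2}{w^2(1+t)}\Big)^j\qquad(t\ge t_0,\ j=1,2). \tag{16}
$$

*Proof.* Differentiate $A^{-2}=n^{-1}\sum_ke^{-2\psi_{\nu^\star}}$ and use (6) to get the first identity. The rest of (14) follows from $\sum_rg_r=\|Y_t\|_1^2$ and (9).

Let $\xi(t)=2|\nu^\star(t)|-\log U(t)$. Then $\xi(0)=-\log m$, and $\xi(t)-\xi(s)\ge c(t-s)-C$ for $t\ge s$. Let $t_0$ be the first zero of $\xi$. These bounds and $|\nu^\star(t)|\lesssim t$ give $t_0\asymp\log m$.

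Put $R=e^{|\nu^\star|}\|q\|_2$, so that $R\lesssim e^{\xi/2}$ by (9). Since $\|p\|_2\ge e^{-|\nu^\star|}$, we have $g_r\le2R+R^2$ for $r\ne0$. This proves (15). Multiplying (10) by $A^2\lesssim U$ proves (16), because $Ue^{-2|\nu^\star|}=e^{-\xi}$.

By (15), $m\dot\nu_r^\star=1+O(e^{-c(t_0-t)}+1/m)$ for $t\le t_0$. Therefore $t_0=|\nu^\star(t_0)|+O(1)=\frac12\log U(t_0)+O(1)=t_*+O(1)$. ∎

**Lemma D.3 (Stability of the filter).** *There is a function $b\ge0$ with $\int_0^\infty b\lesssim1$ and $b\lesssim a^2$ that has the following property. If $\nu\ge0$ and $\Delta=m\|\nu-\nu^\star(t)\|_\infty\lesssim1$, then*

$$
|g_r(\nu)-g_r(t)|\lesssim b(t)\Delta,\qquad r\in B-B.
$$

*Proof.* Let $\sigma=\nu-\nu^\star(t)$, $\varphi=\sum_r\sigma_rh_r$ and $\pi=\pi_{\nu^\star(t)}$. Along the segment from $\nu^\star(t)$ to $\nu$, the derivative of $g_r$ is $2\operatorname{Cov}(h_r,\varphi)$. Since $|\varphi|\le2\Delta$, all the frequency measures on this segment are $\lesssim\pi$. Hence

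$$
|g_r(\nu)-g_r(t)|\lesssim\big(\operatorname{Var}_\pi h_r\cdot\operatorname{Var}_\pi\varphi\big)^{1/2}.
$$

For $t\le t_0$, equations (6) and (15) give

$$
\operatorname{Var}_\pi\varphi\le\pi\big[|\hat\sigma|^2\big]=\sum_{r,r'}\sigma_r\sigma_{r'}g_{r-r'}(t)\lesssim\Delta^2\big(m^{-1}+e^{-c(t_0-t)}\big).
$$

On this range take $b=m^{-1/2}+e^{-c(t_0-t)/2}$. For $t>t_0$, (16) with $j=2$ allows $b=e^{-c(t-t_0)}+(1+t)^{-2}$. Both properties of $b$ follow from $t_0\lesssim\log m\le L$. ∎

### D.3 Sensitivity to the Initial Tokens

Call an initial state *regular up to* $T\le M^4$ if

$$
|z_{ir}(t)-z_r^\star(t)|\le2\zeta(t)\qquad(i\in\Gamma,\ r\in B-B,\ t\le T).
$$

**Lemma D.4 (Polylogarithmic sensitivity).** *Let $x(0)$ be regular up to $T$. Let $v(t)$ be the derivative of $x(t)$ in a tangent direction $v(0)$ with $\|v(0)\|_2\le1$. Then, for $t\le T$ and $r\in B-B$,*

$$
\|\nabla_rx\|_\infty\lesssim a,\qquad\|v\|_2\lesssim A,\qquad\|\nabla_rv\|_2\lesssim aA,\qquad\|v\|_\infty\lesssim\sqrt L\,H,\qquad\|\nabla_rv\|_\infty\lesssim aH.
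$$

*Proof.* Let $z_{\max}=\max_{i,\,r\in B-B}z_{ir}$ and

$$
\gamma(t)=\max_i\ \max_{y\perp x_i,\ |y|=1}\ \frac1m\sum_{r\in B^\circ}\langle y,x_{i-r}\rangle^2\le1 .
$$

For $t\le t_0$, Gershgorin's theorem for the Gram matrix of a window, together with (15), gives

$$
\gamma\lesssim m^{-1}+e^{-c(t_0-t)}+\zeta.
$$

For $t\ge t_0$, the identity $\langle y,x_{i-r}\rangle=\langle y,\nabla_rx_i\rangle$ and (16) give

$$
\gamma\le2z_{\max}\lesssim e^{-c(t-t_0)}+(1+t)^{-1}.
$$

It follows that $z_{\max}\lesssim a^2$, which is the first claim. It also follows that $\int_0^T\gamma z_{\max}\lesssim1$, and that $z_{\max}\lesssim1/(1+t)$ for $t\ge2t_0$.

Primes denote derivatives in the direction $v(0)$. Since $v_i\perp x_i$,

$$
z'_{ir}=\langle\nabla_rx_i,\nabla_rv_i\rangle=-\langle v_i,x_{i-r}\rangle-\langle x_i,v_{i-r}\rangle. \tag{17}
$$

Linearizing (4) gives

$$
\dot v_i=\sum_rW_{ir}\big(\nabla_rv_i+z_{ir}v_i+z'_{ir}x_i\big)+\sum_rW'_{ir}\big(\nabla_rx_i+z_{ir}x_i\big). \tag{18}
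$$

By (5) and Cauchy–Schwarz,

$$
\frac12\frac d{dt}|v_i|^2\le\sum_rW_{ir}\big(\langle v_i,\nabla_rv_i\rangle+z_{ir}|v_i|^2\big)+C\sqrt\gamma\,|v_i|\Big(\frac1m\sum_r|z'_{ir}|^2\Big)^{1/2}. \tag{19}
$$

**The $\ell^2$ bound.** Sum (19) over $i$. Replacing $W_{ir}$ and $z_{ir}$ by $\dot\nu^\star_r$ and $z^\star_r$ costs $C\zeta\|v\|_2^2$. Translation invariance gives $\sum_i\langle v_i,\nabla_rv_i\rangle=-\frac12\|\nabla_rv\|_2^2$, whether or not the window is symmetric. In the last term of (19), use $|z'_{ir}|^2\le2z_{\max}|\nabla_rv_i|^2$ and absorb the gradient by Young's inequality. The result is

$$
\frac12\frac d{dt}\|v\|_2^2\le\Big(\sum_r\dot\nu_r^\star z_r^\star+C\zeta+C\gamma z_{\max}\Big)\|v\|_2^2 .
$$

By (14), $\|v\|_2\lesssim A$.

**Late depths.** For $\ell\in\{2,\infty\}$ put

$$
X_\ell(t)=\|v(t)\|_\ell+\sqrt{1+t}\max_{r\in B-B}\|\nabla_rv(t)\|_\ell .
$$

Write (18) as $\dot v=\sum_r\dot\nu_r^\star\nabla_rv+F$. For $s\ge2t_0$,

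$$
|F_i(s)|\lesssim\frac{|v_i|}{1+s}+\frac1{m\sqrt{1+s}}\sum_r|\nabla_rv_i|,\qquad\text{so}\qquad\|F(s)\|_\ell\lesssim\frac{X_\ell(s)}{1+s}.
$$

Let $\theta\in(0,\frac12]$ and $t\ge t_1:=\max\{2,\,4t_0,\,C_\theta\log m\}$. Apply Duhamel's formula on $[(1-\theta)t,t]$, with propagator $p_{\nu^\star(t)-\nu^\star(s)}$. By (11), the forcing contributes at most

$$
C\int_{(1-\theta)t}^t\Big(1+\sqrt{\frac{1+t}{1+t-s}}\Big)\frac{X_\ell(s)}{1+s}\,ds\le C'\sqrt\theta\,\sup_{s\le t}X_\ell(s)
$$

to $X_\ell(t)$, with $C'$ independent of $\theta$. Fix $\theta$ so that $C'\sqrt\theta\le\frac12$. This also fixes $t_1\asymp\log m$ for the rest of the paper.

For the initial term use (11) when $\ell=2$. When $\ell=\infty$, use (12) and $\|v\|_2\lesssim A\lesssim\sqrt U$. We obtain, for $t\ge t_1$,

$$
X_2(t)\le CA(t)+\tfrac12\sup_{s\le t}X_2(s),\qquad X_\infty(t)\le C+\tfrac12\sup_{s\le t}X_\infty(s). \tag{20}
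$$

**Early depths.** The second form of (17) bounds the last factor in (19) by $\sqrt\gamma|v_i|+\|v\|_2/\sqrt m$. Also $1-z_{ir}\ge-2\zeta$, since $g_r\ge0$. Hence

$$
\frac d{dt}|v_i|\le C(\zeta+\gamma)|v_i|+\frac{C\|v\|_2}{\sqrt m}
$$

almost everywhere. We have $\int_0^{\min\{t_1,T\}}\gamma\lesssim1$ because $t_1\asymp t_0$. Also $\|v\|_2/\sqrt m\lesssim(1+t)^{D/4}$. Thus $\|v\|_\infty\lesssim H$ for $t\le t_1$.

On this range, therefore, $X_\infty\lesssim\sqrt L\,H$ and $X_2\lesssim\sqrt L\,A$. By (20) and the monotonicity of $A$, both bounds extend to $[0,T]$. They contain the remaining claims. ∎

### D.4 Proof of Theorem 2.2

By (17) and Lemma D.4, the gradient of $(1+t)z_{ir}(t)$ has norm at most $G:=CLH$ at regular initial states. We take $G\ge1$ and put

$$
\varepsilon=10G\rho\asymp\frac{L^{3/2}H}{\sqrt d}.
$$

Then $\varepsilon HL^4\asymp\sqrt{L^{D+15}/d}$, which is as small as we wish when $C_0$ is large. In particular, $4\varepsilon\le1/L$.

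Let $\bar z_r(t)=\mathbb Ez_{ir}(t)$, which is independent of $i$, and let

$$
Q_T=\max_{t\le T,\ i\in\Gamma,\ r\in B-B}(1+t)\,|z_{ir}(t)-\bar z_r(t)|.
$$

Call $T\in[0,M^4]$ *admissible* if

$$
\mathbb P(Q_T\le\varepsilon)\ge\tfrac34\qquad\text{and}\qquad\max_{r\in B-B}|\bar z_r-z_r^\star|\le\zeta\quad\text{on }[0,T]. \tag{21}
$$

The time $0$ is admissible, since $\bar z_r(0)=z_r^\star(0)$ and $\mathbb P(Q_0>\varepsilon)\le2n^2e^{-(d-2)\varepsilon^2/2}$. As $Q_T$ is continuous and nondecreasing in $T$, the admissible times form a closed interval. Fix an admissible $T$. Steps 1–4 improve both parts of (21) strictly.

**Step 1: Concentration.** Every point of the open set $\Omega=\{Q_T<4\varepsilon\}$ is regular up to $T$. So $Q_T$ is locally $G$-Lipschitz on $\Omega$. A path of length at most $\rho$ that starts in $\{Q_T\le\varepsilon\}$ therefore stays in $\{Q_T<2\varepsilon\}$. By (8),

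$$
\mathbb P(Q_T\ge2\varepsilon)\le M^{-100}. \tag{22}
$$

Let $F$ be continuous and locally $G'$-Lipschitz on $\Omega$. The sets $\{Q_T\le\varepsilon,\ F\le\operatorname{med}F\}$ and $\{Q_T\le\varepsilon,\ F\ge\operatorname{med}F\}$ each have probability at least $\frac14$. The same argument gives

$$
\mathbb P\big(|F-\operatorname{med}F|>G'\rho\big)\le2M^{-100},\qquad|\mathbb EF-\operatorname{med}F|\le G'\rho+4M^{-100}\sup|F|. \tag{23}
$$

Apply this to $F=(1+t)z_{ir}(t)$ on a time grid of mesh $M^{-6}$. There are at most $M^{13}$ such functions, and their values and time derivatives are $O(M^4)$. A union bound gives $\mathbb P(Q_T>4G\rho)\le M^{-80}$. In particular,

$$
\mathbb P(Q_T\le\varepsilon/2)\ge1-M^{-80}. \tag{24}
$$

**Step 2: Cancellation in the forcing.** Define

$$
\mu_r=W_r(\bar z),\qquad\bar\lambda=\sum_r\mu_r(1-\bar z_r),\qquad\lambda_i=\sum_rW_{ir}(1-z_{ir}).
$$

Then (4) reads

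$$
\dot x=\mu*x-\bar\lambda x+f,\qquad f_i=\frac1m\sum_{r\in B^\circ}c_{ir}x_{i-r}+c_{i0}x_i, \tag{25}
$$

where $c_{ir}=m(W_{ir}-\mu_r)$ and $c_{i0}=\bar\lambda-\lambda_i$. On $\Omega$, for $r\in B$ and $s\le T$, equations (5) and (17) and Lemma D.4 give

$$
|c_{ir}(s)|\lesssim\frac\varepsilon{1+s},\qquad\Big(\sum_i|c'_{ir}(s)|^2\Big)^{1/2}\lesssim a(s)^2A(s)=\frac{LA(s)}{1+s}. \tag{26}
$$

Let $\chi=\min\{1,(3-Q_T/\varepsilon)_+\}$. This function is supported in $\Omega$, equals $1$ when $Q_T\le2\varepsilon$, and has Lipschitz constant at most $G/\varepsilon\le\sqrt d$. We claim that every deterministic $\phi:\Gamma\to\mathbb R$ satisfies

$$
\Big\|\chi\sum_i\phi_if_i(s)\Big\|_{L^2}\lesssim\frac\varepsilon{1+s}\min\big\{\|\phi\|_1,\ A(s)\|\phi\|_2\big\}. \tag{27}
$$

The $\ell^1$ bound is immediate from (26). For the $\ell^2$ bound, it suffices to fix $r\in B$ and treat the $\mathbb R^d$-valued function

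$$
S=\chi\sum_i\phi_i\,c_{ir}(s)\,x_{i-r}(s).
$$

Under $x(0)\mapsto-x(0)$, the tokens change sign while $\chi$ and $c_{ir}$ do not. Thus $\mathbb ES=0$, and (7) applied to each coordinate gives $\mathbb E|S|^2\le\mathbb E\|dS\|_{\rm HS}^2/(d-1)$. The differential $dS$ has three terms.

- Differentiating the tokens gives an operator of norm $\lesssim\|\phi\|_2\,\varepsilon A(s)/(1+s)$. Its rank is at most $d$, so its Hilbert–Schmidt norm is at most $\sqrt d$ times as large.
- Differentiating the coefficients gives the map $v(0)\mapsto(c'_{ir})_i$, followed by the map $y\mapsto\sum_i\phi_iy_ix_{i-r}$ from $\ell^2(\Gamma)$ to $\mathbb R^d$. The second map has Hilbert–Schmidt norm exactly $\|\phi\|_2$. By (26), the composition has Hilbert–Schmidt norm $\lesssim\|\phi\|_2\,LA(s)/(1+s)$, with no factor $\sqrt d$.
- Differentiating $\chi$ gives a rank-one operator of norm $\lesssim\sqrt{nd}\,\|\phi\|_2\,\varepsilon/(1+s)$. It vanishes outside the event in (22).

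Since $L/\sqrt d\lesssim\varepsilon$ and $A\ge1$, these bounds prove (27).

**Step 3: Comparison with the linear equation.** Let $\bar\nu(t)=\int_0^t\mu$. The propagator of the linear part of (25) is convolution with

$$
K_{s,t}=\exp\Big(\int_s^t\sum_r\mu_r\bar z_r\Big)\,p_{\bar\nu(t)-\bar\nu(s)}.
$$

By (14) and (21), the exponential factor is $\asymp A(t)/A(s)$. Define

$$
E(t)=x(t)-K_{0,t}*x(0)=\int_0^tK_{s,t}*f(s)\,ds.
$$

We show that, for $t\le T$ and $r\in B-B$,

$$
\|E_i(t)\|_{L^2}\lesssim\varepsilon H,\qquad\|\nabla_rE_i(t)\|_{L^2}\lesssim\varepsilon H\,a(t). \tag{28}
$$

We always have $|E_i|\lesssim\sqrt n$, and $a\gtrsim M^{-2}$. By (22), it therefore suffices to estimate $\chi E$.

*Case $t\le t_1$.* Split $K_{s,t}$ as in Lemma D.1. Its multiple of $\mathbf 1_0$ has coefficient $\exp(-\int_s^t\bar\lambda)\lesssim1$, because $1-\bar z_r\ge-\zeta$. The remainder has $\ell^2$ norm $\lesssim A(t)/(A(s)\sqrt m)$. Use the $\ell^1$ bound in (27) for the first part and the $\ell^2$ bound for the second. This gives

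$$
\|\chi E_i(t)\|_{L^2}\lesssim\varepsilon\Big(1+\frac{A(t)}{\sqrt m}\Big)\log(1+t)\lesssim\varepsilon H.
$$

Since $a\gtrsim1$ on this range, both parts of (28) follow.

*Case $t\ge t_1$.* For $s\le t/2$, equations (12) and (14) give

$$
\|K_{s,t}\|_2+\sqrt{1+t}\,\|\nabla_rK_{s,t}\|_2\lesssim1/A(s).
$$

By the $\ell^2$ bound in (27), these times contribute $O(\varepsilon L)$ to $\|\chi E_i\|_{L^2}$ and $O(\varepsilon L/\sqrt t)$ to $\|\chi\nabla_rE_i\|_{L^2}$. For $s\ge t/2\ge2t_0$, equations (14) and (16) give $A(t)/A(s)\lesssim1$. By (11) and the $\ell^1$ bound in (27), these times contribute $O(\varepsilon)$ and $O(\varepsilon/\sqrt t)$. This proves (28).

**Step 4: Identifying the filter.** The initial tokens are independent and centered, so $\|(\phi*x(0))_i\|_{L^2}=\|\phi\|_2$ for deterministic $\phi$. Also $\|x_i(t)\|_{L^2}=1$ and $\|\nabla_rx_i(t)\|_{L^2}^2=2\bar z_r(t)$. Write $K_{0,t}=\kappa Y_{\bar\nu(t)}$ with $\kappa>0$. Then (28) gives

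$$
|\kappa-1|\lesssim\varepsilon H,\qquad\Big|\sqrt{\bar z_r}-\kappa\sqrt{1-g_r(\bar\nu)}\Big|\lesssim\varepsilon Ha.
$$

Since $\bar z_r\lesssim a^2$ and $\varepsilon H$ is small, it follows that $|\bar z_r-1+g_r(\bar\nu)|\lesssim\varepsilon Ha^2$.

Let $\Delta(t)=m\|\bar\nu(t)-\nu^\star(t)\|_\infty$. By (5) and (21),

$$
\Delta(t)\lesssim\int_0^t\max_{r\in B^\circ}|\bar z_r-z_r^\star|\,ds\lesssim1.
$$

Lemma D.3 therefore applies and gives

$$
\max_{r\in B-B}|\bar z_r-z^\star_r|\lesssim\varepsilon Ha^2+b\Delta.
$$

Insert this into the preceding integral. Since $\int b\lesssim1$ and $\int_0^Ta^2\lesssim L^2$, Grönwall's inequality yields

$$
\Delta\lesssim\varepsilon HL^2,\qquad\max_{r\in B-B}|\bar z_r-z_r^\star|\lesssim\varepsilon HL^2a^2=\varepsilon HL^4\,\zeta. \tag{29}
$$

For large $C_0$, the last bound is at most $\zeta/2$. Together with (24) and continuity, this shows that any admissible $T<M^4$ can be increased. Hence $M^4$ is admissible.

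**Step 5: Uniform bounds.** Take $T=M^4$, and put $\eta=\varepsilon HL^2\asymp\sqrt{L^{D+11}/d}$. At every frequency, $\hat p_{\bar\nu}/\hat p_{\nu^\star}=1+O(\Delta)$. Thus $\|K_{0,t}-Y_t\|_2\lesssim\eta$. Consider

$$
F_1=|x_i(t)-(Y_t*x(0))_i|,\qquad F_2=\langle x_i(t),x_j(t)\rangle-g_{i-j}(t).
$$

By (28), $\|F_1\|_{L^2}\lesssim\eta$. Since $\mathbb E\langle(Y_t*x(0))_i,(Y_t*x(0))_j\rangle=g_{i-j}(t)$, we also have $|\mathbb EF_2|\lesssim\eta$.

By Lemma D.4, both functions are locally $C\sqrt L\,H$-Lipschitz on $\Omega$, and $\sqrt L\,H\rho\lesssim\eta$. Their values and their Lipschitz constants in $t$ are $O(\sqrt n)$. Applying (23) on the grid of Step 1 shows that, with probability at least $1-M^{-10}$, the initial state lies in $\Omega$ and (3) holds on $[0,M^4]$.

It remains to treat $t\ge M^4$. The set $B-B$ contains the coordinate vectors. By Lemma D.4, all tokens at time $M^4$ therefore lie in one cap of radius $\lesssim Na(M^4)\lesssim\eta$. Let $u$ be its center. If $i$ minimizes $\langle x_i,u\rangle$ and the minimum is positive, then

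$$
\frac d{dt}\langle x_i,u\rangle=\sum_rW_{ir}\big(\langle\nabla_rx_i,u\rangle+z_{ir}\langle x_i,u\rangle\big)\ge0.
$$

So the tokens remain in this cap. Meanwhile $\psi_{\nu^\star(t)}(k)\gtrsim t/N^2$ for $k\ne0$, which gives $\|Y_t-n^{-1/2}\mathbf 1\|_1\lesssim ne^{-cM^2}$ for $t\ge M^4$. Each term in (3) thus changes by $O(\eta)$ after time $M^4$. ∎

### D.5 Proof of Theorem 2.3

Constants may now depend on $\alpha$. Enlarging $C_0$ makes $\delta$ as small as needed.

**(a)** Two tokens in a cap of radius $\alpha$ have inner product at least $\cos2\alpha>0$. By (3) and (15), no pair has this property when $t\le t_0-C$. Recall that $t_0=t_*+O(1)$.

**(b)** If $x_i$ and $x_j$ share a cap, then $g_{i-j}\ge\frac12\cos2\alpha$. Since $g\ge0$, (14) shows that each cap contains $\lesssim A(t)^2\lesssim U(t)$ tokens. Thus $\mathcal N_\alpha\gtrsim n/U(t)$, which is the lower bound for $t\ge1$.

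For $t\ge t_0$, equations (3) and (16) give

$$
z_{ir}(t)\le Ce^{-c(t-t_0)}+\frac{C|r|^2}{w^2(1+t)}+\delta. \tag{30}
$$

The right side is at most $1-\cos\alpha$ when $t\ge t_0+C$ and $|r|_\infty\le cw\sqrt t$. Partition $\Gamma$ into $\lceil N/\ell\rceil^D$ boxes of side at most $\ell=\lceil cw\sqrt t\rceil$. One cap covers the tokens of each box, which proves the upper bound.

**(c)** By (30), one cap suffices once $t\ge t_0+C(N/w)^2$. Conversely, suppose one cap covers all tokens at depth $t$. The count in (b) and (14) give

$$
n\lesssim A(t)^2\lesssim\min\{e^{Ct},\ m(1+t)^{D/2}\}.
$$

Hence $1+t\gtrsim\log n+(N/w)^2$. Also $t\gtrsim1$, because the tokens start nearly orthogonal and move at bounded speed. Since $n\ge m$, the lower bound follows.

**(d)** By (5) and (16), uniformly in $r\in B^\circ$,

$$
m\nu_r^\star(t)=\omega t+O\big(t_0+\log(1+t)\big)=(1+o(1))\,\omega t.
$$

Fix $R\ge1$. On $|k|\le R/(w\sqrt t)$, Taylor expansion gives $2\psi_{\nu^\star(t)}(k)=\omega t\,k^\top\Sigma k+o(1)$. By (9), (13) and the low-frequency bound in the proof of Lemma D.1, the measure $\pi_{\nu^\star(t)}$ gives mass $\lesssim e^{-cR^2}+e^{-c(t-t_0)}$ to the other frequencies.

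Let $\tilde\pi_t$ be the probability measure on $(2\pi/N)\mathbb Z^D$ proportional to $\exp(-\omega t\,k^\top\Sigma k)$. The eigenvalues of $\Sigma$ are $\asymp w^2$, so $\tilde\pi_t$ gives mass $\lesssim e^{-cR^2}$ to $|k|>R/(w\sqrt t)$. Letting $t/\log m\to\infty$ and then $R\to\infty$ shows that the total variation distance between the two measures tends to zero. Poisson summation gives $\tilde\pi_t[e^{\mathrm ik\cdot r}]=\Theta_t(r)/\Theta_t(0)$, and (6) completes the proof. ∎

### D.6 Proof of Corollary 2.4

Let $\tilde x$ be the given evolution. Identify $\Lambda$ with $\Gamma$, and let $x$ be the periodic solution with the same initial tokens. Let $y_J(t)$ be the maximum of $|x_i(t)-\tilde x_i(t)|$ over positions at $\ell^\infty$ distance greater than $Jw$ from $\mathbb Z^D\setminus\Lambda$.

By (5), the right side of (4) is $C$-Lipschitz in the maximum norm over one window. Thus $y_0\le2$ and $y_{J+1}(t)\le C\int_0^ty_J$. For $J\ge e^2Ct+L$, induction gives

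$$
y_J(t)\le\frac{2(Ct)^J}{J!}\le2e^{-J}\le\frac2M\lesssim\delta.
$$

The corollary now follows from Theorem 2.2. The count for the middle half of a causal sequence follows by applying the proof of Theorem 2.3(b) to that interval. ∎
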